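# Recovery Guarantees for Convolutional Nets with Multiple Overlapping Filters

Claude

*Autonomous unpublished manuscript*

## Abstract

A convolutional layer slides many filters over overlapping patches. Polynomial-time recovery guarantees were known for many filters without overlap, and for one filter with overlap, while the combination was left open. In this paper, we settle this problem for one-hidden-layer ReLU nets with Gaussian inputs.

First, for nets with average pooling, we show that any linearly independent filters can be recovered in polynomial time at any stride. When the image is at least twice as wide as the filters, the sample complexity is nearly linear in the filter size. Next, we recover the filters together with an arbitrary unknown output layer, provided that no filter vanishes on a face of its window. Both results extend to overcomplete sets of filters. Finally, we prove exponential lower bounds for correlational queries just outside these two settings. They hold for one filter with a known output layer, and for two orthonormal filters with average pooling and circular padding.

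## 1 Introduction

Weight sharing is a standard way to reduce the number of parameters of a neural net, and convolution is its most widely used form. A basic theoretical question is whether the shared weights can be recovered efficiently from labeled examples.

For fully connected nets with one hidden layer and Gaussian inputs, Zhong et al. (2017b) gave a positive answer when the weight vectors are linearly independent. Zhong et al. (2017a) extended it to convolutional nets with multiple filters on *disjoint* patches, and left the overlapping case open. Goel et al. (2018) and Du and Goel (2018) allow overlap, but only a *single* filter. The goal of this paper is to handle multiple filters and overlap together.

Our starting point is the analysis of HashedNets by Lin et al. (2019). They observe that weight sharing is a linear map applied to the parameters of a fully connected net. When the hash buckets are balanced, this map is well conditioned, so the shared net inherits the local strong convexity of the fully connected one. Applied directly to convolution, this argument needs the unrolled weight matrix to have full row rank. That already fails for two filters at stride one. For the orthonormal filters $(1,0)$ and $(0,1)$, the unrolled net even has repeated neurons and a singular Hessian.

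We keep the reduction, but apply it to *functions* instead of parameters. A convolutional net has the form $\sum_p g_p(x_p)$, where $x_p$ is the patch at position $p$ and $g_p$ is a small fully connected net. Overlap makes the Hermite coefficients of different $g_p$ collide, much as weights collide in a hash bucket. We show that these collisions can be undone stably by using a boundary, either that of the image or that of the filter. Our contributions are as follows.

**Average pooling.** Suppose that all $g_p$ are equal and there is no padding. For any activation and any stride, we bound the Hessian of the convolutional net above and below by multiples of the Hessian of the single-patch net (Theorem 4.1). For ReLU, we recover any $k$ linearly independent filters of size $r$ in polynomial time (Theorem 4.5). The filters need no condition beyond the one used for disjoint patches. In particular, they may be shifts of one another.

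**Unknown output layer.** Suppose that the output weights vary arbitrarily with the position, and that every filter has some mass on each face of its window. We prove local strong convexity jointly in both layers, and recover both layers in polynomial time (Theorems 4.2 and 4.5). The filters are recovered up to sign, which is unavoidable here.

**Lower bounds.** Without either boundary, correlational algorithms can need $2^{\Omega(r^{1/7})}$ queries or exponentially small tolerance (Theorem 5.1). For these algorithms, circular padding can turn a polynomial-time problem into an exponentially hard one. We also show that their cost under average pooling must grow with the number of patches.

### 1.1 Related Works

**Learning Convolutional Nets.** Brutzkus and Globerson (2017) and Cao and Gu (2019) learn one filter on disjoint patches. Goel et al. (2018) learn one filter with overlap and average pooling. Their eigenvalue bounds for patch matrices play the role of our Lemma 3.1 for linear functions. Du and Goel (2018) also learn the output weights, for one filter and a stride of more than half the filter size. The closest work with multiple overlapping filters is Oymak (2018), who views convolution as a subspace constraint on a fully connected net. That guarantee is local and depends on the conditioning of the unrolled weight matrix.

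**Learning Fully Connected Nets.** Hermite moments were used for initialization by Janzamin et al. (2015) and Zhong et al. (2017b). Awasthi et al. (2021) handle overcomplete nets when a fixed tensor power of the neurons is well conditioned. In our pooling setting, this condition can fail for every power. In our second setting, it becomes available only through Lemma 3.2. The assumption-free algorithm of Diakonikolas and Kane (2024) takes time exponential in the number of neurons, which here is the number of filters times the number of patches.

**Other Related Works.** Reading a filter from a higher-order moment at its maximal lag goes back to Giannakis (1987), and Lemma 3.2 adapts that idea. Our eigenvector step is Jennrich's method (Leurgans et al., 1993). Goel et al. (2020) and Diakonikolas et al. (2020) proved correlational lower bounds for fully connected nets by constructing many nearly orthogonal networks. We obtain such networks from the shifts of a single filter, and finish with the counting argument of Szörényi (2009).

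## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$. We use $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\sigma_k$ for the $k$-th largest singular value. For a random variable, $\|X\|_{L^p}=(\mathbb E|X|^p)^{1/p}$. Except in Theorem 4.1, the activation is $\phi(t)=\max(t,0)$.

Fix a spatial dimension $D$, so that $D=2$ for images. The input $x$ is an array of independent $\mathcal N(0,1)$ entries indexed by $\mathbb Z^D\times[C_{\rm in}]$, where $C_{\rm in}$ is the number of channels. The *window* is
$$\Omega=\{0,\dots,r_1-1\}\times\dots\times\{0,\dots,r_D-1\}\times[C_{\rm in}],\qquad r=|\Omega|.$$
It has $2D$ *faces*, obtained by fixing the $d$-th coordinate to $0$ or to $r_d-1$. The patch $x_p\in\mathbb R^r$ is the restriction of $x$ to the window translated by $p\in\mathbb Z^D$.

The net uses a set $\mathcal P$ of $P$ positions. The *image* consists of the $n\le Pr$ entries covered by their patches. The learner sees the image and its label. The label does not depend on any other entry, so the learner can draw such entries itself when it needs them.

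**Definition 2.1 (Convolutional net).** Let $h:\mathcal P\to[B]$ be a known surjection. For filters $W=(w_1,\dots,w_k)\in\mathbb R^{r\times k}$, output weights $A\in\mathbb R^{B\times k}$ and $\beta\in\mathbb R^n$, let $\theta=(W,A,\beta)$ and
$$f_\theta(x)=\sum_{p\in\mathcal P}\sum_{j=1}^k A_{h(p),j}\,\phi(\langle w_j,x_p\rangle)+\langle\beta,x\rangle .$$

The case $B=1$ is average pooling, up to the factor $1/P$. The case $B=P$ is a dense output layer. Intermediate cases include local average pooling followed by a dense layer.

The label is $y=f_{\theta^*}(x)$, where $\theta^*=(W^*,A^*,0)$. By homogeneity we take $\|w_j^*\|=1$. For a fixed integer $q\ge1$ and parameters $\kappa,\nu\ge1$, we assume
$$\sigma_k\big([(w_1^*)^{\otimes q},\dots,(w_k^*)^{\otimes q}]\big)\ge 1/\kappa,\qquad 1/\nu\le\|A^*_{\cdot j}\|\le\nu\quad\forall j\in[k].\tag{1}$$
For $q=1$, this is the usual linear independence assumption. For larger $q$, generic filters have finite $\kappa$ whenever $k\le\binom{r+q-1}{q}$.

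Since $\phi(t)=\phi(-t)+t$, a sign flip of a filter can be compensated by changing $\beta$. This is the only purpose of $\beta$. A *representation* of the target is any parameter obtained from $\theta^*$ by such flips and by reordering the filters. Every representation satisfies (1).

**Definition 2.2 (Two settings).**

- **Setting I (pooling).** Here $B=1$ and $\mathcal P=\{(s_1i_1,\dots,s_Di_D):0\le i_d<P_d\}$, with arbitrary strides $s_d\ge1$. Let $\omega_d=\lceil r_d/(s_dP_d)\rceil$, $\omega=\prod_d\omega_d$ and $K=2kP\kappa\nu\omega$.
- **Setting II (general output layer).** Here $\mathcal P$ and $h$ are arbitrary. The restriction of each $w_j^*$ to each face has norm at least $\tau>0$. Let $K=2kP\kappa\nu r/\tau$.

We always have $\omega\le r$. If each side of the image is at least twice the corresponding side of the window, then $\omega=1$, and $K$ in Setting I does not involve $r$.

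We write $\mathrm{poly}(K)$ for $K^C$, where $C$ depends only on $D$ and $q$. The learner knows the architecture, $q$, and an upper bound on $K$.

For a tensor $T$ of order $m$, let $H_T(x)=\langle T,(-1)^m\nabla^m\varphi(x)/\varphi(x)\rangle$, where $\varphi$ is the standard Gaussian density. The following facts are standard; see O'Donnell (2014) for background.

**Fact 2.3.** Let $m\ge1$.

1. $H_T$ has mean zero, has the parity of $m$, and satisfies $\mathbb E H_T^2\le m!\,\|T\|_F^2$.
2. For a unit vector $w$, we have $\mathbb E[\phi(\langle w,x\rangle)H_T(x)]=\gamma_m\langle T,w^{\otimes m}\rangle$. Here $\gamma_1=1/2$, and $|\gamma_m|=(m-3)!!/\sqrt{2\pi}$ for even $m$.
3. For unit vectors $w,w'$, we have $\mathbb E[\phi(\langle w,x\rangle)\phi(\langle w',x\rangle)]=\sum_{i\ge0}c_i\langle w,w'\rangle^i$. Here $c_i\ge0$, $\sum_ic_i=1/2$, and $c_m=\gamma_m^2/m!=\Theta(m^{-5/2})$ for even $m$.
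4. A polynomial $\Psi$ of degree $m$ satisfies $\|\Psi\|_{L^p}\le p^{m/2}\|\Psi\|_{L^2}$ for $p\ge2$.

## 3 From Overlapping Patches to a Single Patch

In this section, we give two ways to isolate one patch. Section 3.1 uses the boundary of the image, and Section 3.2 uses the boundary of the filter. Section 3.3 puts them in a common form. The proofs are in Appendix A.

### 3.1 Isolating a Patch - Part I

Consider one spatial dimension and stride one. If we subtract from $\sum_pg(x_p)$ its shift by one position, only two terms remain. Extending this telescoping gives the following lemma. It plays the role that the balance of hash buckets plays for HashedNets.

**Lemma 3.1 (Image boundary).** Let $\mathcal P$ be the grid of Setting I. There are explicit integers $(Q_t)_{t\in\mathbb Z^D}$ with $\sum_t|Q_t|\le2^D\omega$ such that the following holds. For every square-integrable $g$, the function $G(x)=\sum_{p\in\mathcal P}g(x_p)$ satisfies:

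(a) for every square-integrable $\psi$ of mean zero,
$$\mathbb E\Big[G(x)\sum_tQ_t\,\psi(x_{-t})\Big]=\mathbb E[g(x_0)\psi(x_0)];$$

(b) $\;2^{-D}\omega^{-2}\,\mathbb E g^2\le\mathbb E G^2\le P^2\,\mathbb Eg^2$.

### 3.2 Isolating a Patch - Part II

When the output weights depend on the position, the sum no longer telescopes. We use instead that the only translate of a box meeting all of its faces is the box itself.

**Lemma 3.2 (Filter boundary).** Let $z_1,\dots,z_{2D}\in\mathbb R^r$ be supported on the respective faces, and let $\pi(w)=\prod_l\langle z_l,w\rangle$. For every unit vector $w\in\mathbb R^r$ and every tensor $T$ of order $m$,
$$\mathbb E\big[\phi(\langle w,x_{p'}\rangle)\,H_{z_1\otimes\dots\otimes z_{2D}\otimes T}(x_p)\big]=\mathbf 1_{p=p'}\cdot\gamma_{m+2D}\,\pi(w)\,\langle T,w^{\otimes m}\rangle .$$

### 3.3 Probes

**Lemma 3.3 (Probes).** In either setting, the learner can draw an even polynomial $\pi$ on $\mathbb R^r$ and even polynomials $\Psi_{i,T}(x)$, indexed by $i\in[B]$ and tensors $T$ of even order $2\le m\le4q$. Each $\Psi_{i,T}$ is linear in $T$ and has degree at most $m+2D$. For every $\theta$ with unit filters,
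$$\mathbb E[f_\theta(x)\Psi_{i,T}(x)]=\sum_{j=1}^kA_{ij}\,\pi(w_j)\,\langle T,w_j^{\otimes m}\rangle.\tag{2}$$
With probability at least $0.99$, the following also hold:

- $\|\Psi_{i,T}\|_{L^2}\le\mathrm{poly}(K)\|T\|_F$ for all $i,T$;
- $|\pi(w_j^*)|\ge1/\mathrm{poly}(K)$ for all $j$;
- $|\pi|$ and $\|\nabla\pi\|$ are at most $\mathrm{poly}(K)$ on the unit ball.

## 4 Recovery Guarantee

In this section, we prove local strong convexity and then give the recovery algorithm. The proofs are in Appendix B.

The residual vanishes at the ground truth, so the Hessian of the squared loss there is $\mathbb E[\nabla f\,\nabla f^\top]$. For a nonsmooth activation we take this as the definition. We begin with the case considered by Zhong et al. (2017a), in which the output weights are fixed.

**Theorem 4.1 (Reduction to a fully connected net).** Let $\mathcal P$ be the grid of Setting I. Let $\phi$ be any locally Lipschitz activation with polynomially bounded derivative, and let $g_W(z)=\sum_jv_j\phi(\langle w_j,z\rangle)$. Let $H_{\rm fc}$ and $H_{\rm conv}$ be the Hessians at $W^*$ of the squared losses of $g_W(x_0)$ and $\sum_pg_W(x_p)$. Then
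$$2^{-D}\omega^{-2}\,H_{\rm fc}\preceq H_{\rm conv}\preceq P^2\,H_{\rm fc}.$$

Thus every eigenvalue bound for $H_{\rm fc}$, including those of Zhong et al. (2017b), transfers to overlapping patches.

To train both layers, we remove the scaling symmetry with a penalty. Define
$$F(\theta)=\tfrac12\,\mathbb E(f_\theta(x)-y)^2+\tfrac18\sum_{j=1}^k(\|w_j\|^2-1)^2 .$$

**Theorem 4.2 (Local strong convexity and smoothness).** In either setting, every representation $\theta^\circ$ of the target satisfies
$$\frac1{\mathrm{poly}(K)}\,I\preceq\nabla^2F(\theta^\circ)\preceq\mathrm{poly}(K)\,I .$$

**Lemma 4.3 (Linear convergence).** There is $K_1=\mathrm{poly}(K)$ with the following property. Start within distance $1/K_1$ of a representation $\theta^\circ$. Run stochastic gradient descent on $F$ with step size $1/(rK_1)$ and one fresh sample per step. After $\lceil 2rK_1^2\log(10/\epsilon)\rceil$ steps, the iterate is within $\epsilon$ of $\theta^\circ$ with probability at least $0.98$. The same holds if $\beta$ is held at its value in $\theta^\circ$.

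**Lemma 4.4 (Initialization).** For $\eta\in(0,1)$, there is a polynomial-time algorithm that uses $r^q\cdot\mathrm{poly}(K,\log 2r,1/\eta)$ samples. With probability at least $0.95$, it returns a point within $\eta$ of a representation of the target. In Setting I with $q=1$, this representation is $\theta^*$ up to reordering, and the returned point has $\beta=0$.

Taking $\eta=1/K_1$ and combining the two lemmas gives our main result.

**Theorem 4.5 (Recovery guarantee).** In either setting and for every $\epsilon\in(0,1)$, there is an algorithm that uses
$$r^q\cdot\mathrm{poly}(K,\log 2r)+r\cdot\mathrm{poly}(K)\log(1/\epsilon)$$
samples and $\mathrm{poly}(r,K,\log(1/\epsilon))$ arithmetic operations. With probability at least $0.9$, it returns a point within $\epsilon$ of a representation of the target. In Setting I with $q=1$, it recovers $(W^*,A^*)$ itself to accuracy $\epsilon$, up to the order of the filters.

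**Remark 4.6.** The signs are not identifiable in Setting II. Take $D=C_{\rm in}=1$, stride one, $B=P=r$, $A^*_{\cdot1}=w_2^*$ and $A^*_{\cdot2}=-w_1^*$. Convolution is commutative, so flipping both filters leaves the function unchanged with $\beta=0$. Every representation computes exactly the target function, so this ambiguity does not affect prediction.

## 5 Lower Bounds

A *correlational query* of tolerance $t$ submits a function $\psi$ with $\|\psi\|_{L^2}\le1$. It receives $\mathbb E[y\psi(x)]$ up to an adversarial error of $t\|y\|_{L^2}$. This is the accuracy provided by about $1/t^2$ samples. The model covers the population versions of moment methods and of gradient descent on the squared loss. We say that an algorithm *succeeds* if it outputs $\hat f$ with $\|\hat f-y\|_{L^2}\le\frac12\|y\|_{L^2}$.

**Theorem 5.1.** Let $D=C_{\rm in}=1$. There is a constant $C$ such that, for all large $N$, each of the following classes contains a distribution of targets with filter size $r=\Theta(N^7)$. On this distribution, every algorithm making at most $2^{N/8}$ correlational queries of tolerance $t$ succeeds with probability $o(1)$.

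(a) One unit filter, stride one, no padding, and a fixed known output layer, with $t=2^{-N/8}$.

(b) Two orthonormal filters, stride two, circular padding on $O(r)$ pixels, and pooling with output weights $(1,-1)$, with $t=2^{-N/8}$.

(c) The filters, stride and output weights of (b), with no padding and $P$ positions. Here $N^{3C}\le P\le2^{N/8}$ and $t=N^C/\sqrt P$.

The proof is in Appendix C. For correlational algorithms, part (a) shows that the face condition in Setting II cannot be dropped, even for one filter. Part (b) shows that Setting I needs the boundary of the image: without the patches that wrap around, the same nets have $\kappa=\nu=\omega=1$ and are recovered by Theorem 4.5. Part (c) shows that a polynomial dependence on $P$ is necessary in Setting I.

## 6 Conclusion

We have shown that (i) one-hidden-layer convolutional ReLU nets with multiple overlapping filters and average pooling can be recovered under the same condition on the filters as fully connected nets; (ii) an arbitrary output layer can also be recovered when the filters reach every face of their window; and (iii) correlational algorithms can need exponential time when neither boundary is available. Our guarantees assume independent Gaussian pixels, noiseless labels, no biases and no zero padding, and we have not optimized the exponents. Whether other kinds of algorithms can learn the nets of Theorem 5.1 remains open.

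# Appendix

## A From Overlapping Patches to a Single Patch

### A.1 Proof of Lemma 3.1

Let $U^t$ be the operator on $L^2$ that translates the input, so that it maps $g(x_p)$ to $g(x_{p+t})$. It is unitary, with adjoint $U^{-t}$. Let $U_d$ be the translation by $s_d$ in direction $d$. Define the integers $Q_t$ by
$$Q=\sum_tQ_tU^t=\prod_{d=1}^D\Big((1-U_d)\sum_{i=0}^{\omega_d-1}U_d^{iP_d}\Big).$$
Then $\sum_t|Q_t|\le2^D\omega$. We have
$$QG=Q\prod_{d=1}^D\Big(\sum_{i=0}^{P_d-1}U_d^i\Big)g(x_0)=\prod_{d=1}^D\big(1-U_d^{\omega_dP_d}\big)\,g(x_0),\tag{3}$$
where the first step is the definition of the grid, and the second step telescopes twice.

The right side of (3) is a signed sum of $2^D$ copies of $g$, and the copy $g(x_0)$ has sign $+1$. Since $s_d\omega_dP_d\ge r_d$, these copies use pairwise disjoint patches. Hence they are independent.

For (a), take the inner product of (3) with $\psi(x_0)$. The other copies contribute zero, by independence and $\mathbb E\psi=0$. Moving $Q$ to the other side by its adjoint gives the claim.

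For (b), we have
$$2^D\operatorname{Var}g=\|QG\|_{L^2}^2=\|Q(G-\mathbb EG)\|_{L^2}^2\le(2^D\omega)^2\operatorname{Var}G,$$
where the first step uses independence and $\mathbb E[QG]=0$, the second step uses that $Q$ annihilates constants, and the last step is the triangle inequality. Together with $(\mathbb EG)^2=P^2(\mathbb Eg)^2$, this gives the lower bound. The upper bound is the triangle inequality. ∎

### A.2 Proof of Lemma 3.2

For a vector or tensor on the window, let a superscript $(p)$ denote its copy placed at position $p$ and extended by zeros. By Fact 2.3, applied to the entries covered by the two patches, the expectation equals
$$\gamma_{m+2D}\,\big\langle T^{(p)},(w^{(p')})^{\otimes m}\big\rangle\prod_{l=1}^{2D}\langle z_l^{(p)},w^{(p')}\rangle .$$
For $p'=p$, this is the stated value.

Otherwise $p'_d\ne p_d$ for some $d$. If $p'_d>p_d$, then patch $p'$ misses the face of patch $p$ with $d$-th coordinate $p_d$. If $p'_d<p_d$, it misses the face with $d$-th coordinate $p_d+r_d-1$. In both cases one factor of the product is zero. ∎

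### A.3 Proof of Lemma 3.3

In Setting I, let $\pi=1$ and
$$\Psi_{1,T}(x)=\gamma_m^{-1}\sum_tQ_tH_T(x_{-t}).$$

In Setting II, let $z_l$ be a standard Gaussian vector on the $l$-th face, and let $\pi$ be as in Lemma 3.2. Pick any $p\in h^{-1}(i)$, and let
$$\Psi_{i,T}(x)=\gamma_{m+2D}^{-1}H_{z_1\otimes\dots\otimes z_{2D}\otimes T}(x_p).$$

These polynomials are even, so they are orthogonal to $\langle\beta,x\rangle$. Equation (2) follows from Lemma 3.1(a) and Fact 2.3 in Setting I, and from Lemma 3.2 in Setting II.

In Setting I, the three bounds are immediate. In Setting II, each $\langle z_l,w_j^*\rangle$ is a centered Gaussian with standard deviation at least $\tau$. By the bound on its density, Markov's inequality and a union bound, with probability $0.99$ we have
$$|\langle z_l,w_j^*\rangle|\ge\frac{\tau}{400Dk}\quad\text{and}\quad\|z_l\|^2\le400Dr\qquad\forall l,j.$$
The three bounds follow from these inequalities and Fact 2.3. ∎

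## B Recovery Guarantee

### B.1 Local strong convexity

**Proof of Theorem 4.1.** For a direction $b=(b_1,\dots,b_k)$, let
$$g(z)=\sum_jv_j\phi'(\langle w_j^*,z\rangle)\langle b_j,z\rangle.$$
Then $b^\top H_{\rm fc}b=\mathbb Eg^2$ and $b^\top H_{\rm conv}b=\mathbb E(\sum_pg(x_p))^2$. Apply Lemma 3.1(b). ∎

**Proof of Theorem 4.2.** Write $w_j$ and $A$ for the filters and output weights of $\theta^\circ$. For a direction $\Delta=(b,\alpha,\delta)$, the derivative of $f_\theta$ at $\theta^\circ$ is
$$L_\Delta=\sum_{p,j}\Big(\alpha_{h(p),j}\,\phi(\langle w_j,x_p\rangle)+A_{h(p),j}\,\phi'(\langle w_j,x_p\rangle)\langle b_j,x_p\rangle\Big)+\langle\delta,x\rangle .$$
By dominated convergence, this derivative exists in $L^2$. Thus
$$\Delta^\top\nabla^2F(\theta^\circ)\Delta=\|L_\Delta\|_{L^2}^2+\sum_j\langle b_j,w_j\rangle^2.\tag{4}$$
The triangle inequality gives $\|L_\Delta\|_{L^2}\le\mathrm{poly}(K)\|\Delta\|$, which proves the upper bound.

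For the lower bound, first suppose that $b_j\perp w_j$ for all $j$. Fix probes satisfying all the bounds of Lemma 3.3, and fix $j$. By (1), there is a tensor $\zeta$ with $\|\zeta\|_F\le\kappa$ and $\langle\zeta,w_l^{\otimes q}\rangle=\mathbf 1_{l=j}$. Define
$$R(w)=\pi(w)\,\langle\zeta,w^{\otimes q}\rangle^2\,\langle w_j,w\rangle .$$
Because of the square, both $R$ and $\nabla R$ vanish at $w_l$ for $l\neq j$. Moreover, $R(w_j)=\pi(w_j)$ and $\|\nabla R(w_j)\|\le\mathrm{poly}(K)$.

For a unit vector $u$, take $T=\zeta\otimes\zeta\otimes w_j\otimes u$, which has order $2q+2\le4q$. Differentiate (2) along a curve through $\theta^\circ$ that has unit filters and velocity $\Delta$. This gives
$$\mathbb E[L_\Delta\Psi_{i,T}]=\big(\alpha_{ij}\pi(w_j)+A_{ij}\langle\nabla R(w_j),b_j\rangle\big)\langle u,w_j\rangle+A_{ij}\pi(w_j)\langle u,b_j\rangle .$$
By Cauchy–Schwarz, the left side has absolute value at most $\mathrm{poly}(K)\|L_\Delta\|_{L^2}$. We now bound the three parts of $\Delta$ in turn.

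- If $b_j\ne0$, take $u=b_j/\|b_j\|$ and an index $i$ with $|A_{ij}|\ge1/(\nu\sqrt P)$. This gives $\|b_j\|\le\mathrm{poly}(K)\|L_\Delta\|_{L^2}$.
- Taking $u=w_j$ then gives $|\alpha_{ij}|\le\mathrm{poly}(K)\|L_\Delta\|_{L^2}$ for every $i$.
- Finally, $\|\delta\|=\|\langle\delta,x\rangle\|_{L^2}\le\|L_\Delta\|_{L^2}+\mathrm{poly}(K)\|(b,\alpha)\|$.

Hence $\|\Delta\|\le\mathrm{poly}(K)\|L_\Delta\|_{L^2}$.

For general $\Delta$, let $t_j=\langle b_j,w_j\rangle$. Let $\Delta'$ have components $b_j-t_jw_j$, $\alpha_{ij}+t_jA_{ij}$ and $\delta$. Since $t\phi'(t)=\phi(t)$, we have $L_{\Delta'}=L_\Delta$. Therefore
$$\|\Delta\|\le\|\Delta'\|+\|\Delta-\Delta'\|\le\mathrm{poly}(K)\|L_\Delta\|_{L^2}+2\nu\Big(\sum_jt_j^2\Big)^{1/2},$$
where the second step applies the first case to $\Delta'$. Comparing with (4) completes the proof. ∎

### B.2 Linear convergence

**Proof of Lemma 4.3.** Let $\Delta=\theta-\theta^\circ=(b,\alpha,\delta)$ with $\|\Delta\|\le1/2$. Let $\mathcal G$ be the one-sample gradient of $F$ at $\theta$. We bound its mean and its second moment.

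Let $\theta'=(W',A',\beta')$ lie on the segment from $\theta^\circ$ to $\theta$, and let $L'_\Delta=\langle\nabla f_{\theta'},\Delta\rangle$. The difference $L'_\Delta-L_\Delta$ is a sum over $(p,j)$ of three terms:
$$\alpha_{h(p),j}\big(\phi(\langle w'_j,x_p\rangle)-\phi(\langle w_j,x_p\rangle)\big),$$
$$(A'-A)_{h(p),j}\,\phi'(\langle w'_j,x_p\rangle)\langle b_j,x_p\rangle,$$
$$A_{h(p),j}\big(\phi'(\langle w'_j,x_p\rangle)-\phi'(\langle w_j,x_p\rangle)\big)\langle b_j,x_p\rangle .$$
The first two have $L^2$ norm at most $\|\Delta\|^2$. In the third, the two derivatives differ with probability $\angle(w_j,w_j')/\pi\le\|\Delta\|$. By Hölder's inequality, its $L^2$ norm is at most $2\nu\|\Delta\|^{5/4}$. Hence
$$\|L'_\Delta-L_\Delta\|_{L^2}\le\mathrm{poly}(K)\|\Delta\|^{5/4}.$$
Integrating along the segment gives the same bound for $\|f_\theta-y-L_\Delta\|_{L^2}$.

With $t_j=\langle b_j,w_j\rangle$, we obtain
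$$\begin{aligned}\langle\mathbb E\mathcal G,\Delta\rangle&=\mathbb E\big[(f_\theta-y)\langle\nabla f_\theta,\Delta\rangle\big]+\sum_j\big(t_j+\tfrac12\|b_j\|^2\big)\big(t_j+\|b_j\|^2\big)\\&\ge\Delta^\top\nabla^2F(\theta^\circ)\Delta-\mathrm{poly}(K)\|\Delta\|^{9/4},\end{aligned}$$
where the second step uses the two bounds above and (4). By Theorem 4.2, there are $\mu,\varrho=1/\mathrm{poly}(K)$ such that $\langle\mathbb E\mathcal G,\Delta\rangle\ge\mu\|\Delta\|^2$ whenever $\|\Delta\|\le\varrho$.

Next, bounding term by term gives $\|f_\theta-y\|_{L^4}\le\mathrm{poly}(K)\|\Delta\|$. Also, $\|\nabla f_\theta\|$ is at most $\mathrm{poly}(K)$ times the norm of the image, which has at most $Pr$ entries. By Cauchy–Schwarz, $\mathbb E\|\mathcal G\|^2\le rM\|\Delta\|^2$ for some $M=\mathrm{poly}(K)$.

Let $K_1\ge\max(10/\varrho,\,M/\mu,\,1/\mu)$, and let $\Delta_t$ be the error after $t$ steps. If $\|\Delta_t\|\le\varrho$, then
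$$\mathbb E\big[\|\Delta_{t+1}\|^2\mid\Delta_t\big]\le\Big(1-\frac{2\mu}{rK_1}+\frac{M}{rK_1^2}\Big)\|\Delta_t\|^2\le\Big(1-\frac1{rK_1^2}\Big)\|\Delta_t\|^2 .$$

Let $S$ be the first time that $\|\Delta_t\|>\varrho$. Then $\|\Delta_{\min(t,S)}\|^2$ is a nonnegative supermartingale, so
$$\Pr[S<\infty]\le\|\Delta_0\|^2/\varrho^2\le0.01.$$
At the stated number of steps, $\mathbb E[\|\Delta_t\|^2\mathbf 1_{S>t}]\le e^{-t/(rK_1^2)}\le\epsilon^2/100$. Markov's inequality gives the claim.

If $\beta$ is held at its correct value, then $\delta=0$. Dropping the $\beta$ part of $\mathcal G$ preserves $\langle\mathcal G,\Delta\rangle$ and does not increase $\|\mathcal G\|$, so the same proof applies. ∎

### B.3 Initialization

We use the following inequality.

**Theorem B.1 (Tropp, 2016).** Let $Z_1,\dots,Z_m$ be independent, centered, symmetric $d\times d$ random matrices. For an absolute constant $C$,
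$$\mathbb E\Big\|\sum_lZ_l\Big\|\le C\sqrt{\log 2d}\,\Big\|\sum_l\mathbb EZ_l^2\Big\|^{1/2}+C\log(2d)\Big(\mathbb E\max_l\|Z_l\|^2\Big)^{1/2}.$$

Condition on the event of Lemma 3.3. Let $d=r^q$, $\xi_j=(w_j^*)^{\otimes q}\in\mathbb R^d$ and $\Xi=[\xi_1,\dots,\xi_k]$. For $i\in[B]$ and $u\in\mathbb R^d$, define
$$M_i=\sum_jA^*_{ij}\pi(w_j^*)\,\xi_j\xi_j^\top,\qquad M_i(u)=\sum_jA^*_{ij}\pi(w_j^*)\langle u,\xi_j\rangle^2\,\xi_j\xi_j^\top .$$

**Claim B.2.** Fix $u$ with $\|u\|\le\mathrm{poly}(K)$. With probability $0.999$, all the matrices $M_i$ and $M_i(u)$ can be estimated to spectral error $\eta'$ from $d\cdot\mathrm{poly}(K,\log2r,1/\eta')$ samples.

*Proof.* Let $Z$ be the symmetric random matrix with $a^\top Za'=y\,\Psi_{i,a\otimes a'}(x)$. For $M_i(u)$, use the tensor $a\otimes a'\otimes u\otimes u$ instead. By (2), $\mathbb EZ$ is the desired matrix.

For unit vectors $a,a'$ and $p\ge2$, Hölder's inequality and Fact 2.3 give
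$$\|a^\top Za'\|_{L^p}\le\mathrm{poly}(K)\,p^{O(1)}.$$
Summing squares over a basis gives $\|\mathbb EZ^2\|\le d\,\mathrm{poly}(K)$. Summing over all $d^2$ entries shows that $\|Z\|_F$ has $L^p$ norm at most $d\,\mathrm{poly}(K)p^{O(1)}$. Both bounds also hold after centering.

Apply Theorem B.1 to $m$ samples, and bound the maximum by taking $p=2+\log m$. The sample mean has expected error at most
$$\mathrm{poly}(K,\log 2d,\log m)\big(\sqrt{d/m}+d/m\big).$$
Markov's inequality and a union bound over $2B\le2P$ matrices finish the proof. ∎

**Proof of Lemma 4.4.** Take $\eta'=\eta/\mathrm{poly}(K)$ with a sufficiently large exponent. We call an error *small* if it is at most $\mathrm{poly}(K)\eta'$, with an exponent that does not depend on the choice of $\eta'$. The perturbation bounds used below can be found in Stewart and Sun (1990).

*Step 1: the span.* Draw $c\sim\mathcal N(0,I_B)$, and let $\lambda_j=\langle c,A^*_{\cdot j}\rangle\pi(w_j^*)$. With probability $0.99$, we have $\|c\|\le\mathrm{poly}(K)$ and $|\lambda_j|\ge1/\mathrm{poly}(K)$ for all $j$. Then
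$$M=\sum_ic_iM_i=\Xi\operatorname{diag}(\lambda)\Xi^\top$$
has rank $k$, and $\sigma_k(M)\ge\min_j|\lambda_j|/\kappa^2$.

Let $\widetilde M$ be the best rank-$k$ approximation of our estimate of $M$. Then $\|\widetilde M-M\|$ is small and $\widetilde M$ has rank $k$. Wedin's bound for matrices of equal rank gives
$$\|\widetilde M^\dagger-M^\dagger\|\le2\|\widetilde M^\dagger\|\,\|M^\dagger\|\,\|\widetilde M-M\|,$$
which is small. Since $\xi_j=MM^\dagger\xi_j$, the distance from $\xi_j$ to the range of $\widetilde M$ is also small.

*Step 2: separating the filters.* Draw a standard Gaussian vector $u$ in the range of $\widetilde M$. By (1) and Step 1, the projections onto this range of $\xi_j$, and of $\xi_j\pm\xi_l$ for $l\ne j$, have norm at least $1/(2\kappa)$. Let $\mu_j=\langle u,\xi_j\rangle^2$, and note that
$$\mu_j-\mu_l=\langle u,\xi_j-\xi_l\rangle\langle u,\xi_j+\xi_l\rangle .$$
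Hence, with probability $0.99$, the numbers $0,\mu_1,\dots,\mu_k$ are pairwise $1/\mathrm{poly}(K)$ apart and $\|u\|=O(\sqrt k)$.

Estimate the $M_i(u)$ from fresh samples. This gives an estimate $\widehat Y$, with small error, of
$$Y=\Big(\sum_ic_iM_i(u)\Big)M^\dagger=\Xi\operatorname{diag}(\mu)\Xi^\dagger .$$

*Step 3: the filters.* Let $V$ consist of the columns of $\Xi$ and an orthonormal basis of their orthogonal complement. Then $V$ diagonalizes $Y$, with $\|V\|\le\sqrt k$ and $\|V^{-1}\|\le\kappa$.

By the Bauer–Fike theorem, every matrix on the segment from $Y$ to $\widehat Y$ has its eigenvalues in the discs of radius $\sqrt k\kappa\|\widehat Y-Y\|$ around $0,\mu_1,\dots,\mu_k$. These discs are disjoint. By continuity, the disc around $\mu_j$ contains exactly one eigenvalue of $\widehat Y$, and this eigenvalue is real because $\widehat Y$ is real. These are the $k$ eigenvalues of largest modulus.

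Let $\hat\xi_j$ be the corresponding real unit eigenvector. Then $\|(Y-\mu_jI)\hat\xi_j\|$ is small. By the eigenvalue gaps, the part of $V^{-1}\hat\xi_j$ outside coordinate $j$ has small norm. So $\hat\xi_j$ is at small distance from $\pm\xi_j$.

Reshape $\hat\xi_j$ into an $r\times r^{q-1}$ matrix, and let $\hat w_j$ be its top left singular vector. Then $\|\hat w_j-\varepsilon_jw_j^*\|$ is small for some sign $\varepsilon_j$.

*Step 4: the other parameters.* Let $\theta^\circ$ be the representation with filters $w_j^\circ=\varepsilon_jw_j^*$. We have
$$A^*_{ij}=\frac{\big(\Xi^\dagger M_i(\Xi^\dagger)^\top\big)_{jj}}{\pi(w_j^*)} .$$
The right side is unchanged by sign flips, because $\pi$ is even. Substituting our estimates therefore recovers $A^*$ with small error.

By Fact 2.3, with $x$ restricted to the image and $(w_j^\circ)^{(p)}$ as in Appendix A.2,
$$\beta^\circ=\mathbb E[yx]-\tfrac12\sum_{p,j}A^*_{h(p),j}\,(w_j^\circ)^{(p)} .$$
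Since $\mathbb E\|yx\|^2\le r\,\mathrm{poly}(K)$, Chebyshev's inequality shows that $r\,\mathrm{poly}(K)/\eta'^2$ samples give $\beta^\circ$ with small error, with probability $0.999$.

*Step 5: the signs in Setting I with $q=1$.* By Lemma 3.1(a),
$$\mathbb E\Big[y\sum_tQ_tx_{-t}\Big]=\tfrac12\sum_jA^*_{1j}w_j^* .$$
We estimate this vector as in Step 4. Its coefficients in the linearly independent vectors $w_j^\circ$ are $\varepsilon_jA^*_{1j}/2$, and by (1) we obtain them with small error. Since $|A^*_{1j}|\ge1/\nu$, they determine the signs. We correct the signs and set $\beta=0$.

The failure probabilities sum to less than $0.05$, and the total error is at most $\eta$ by the choice of $\eta'$. ∎

## C Lower Bounds

We identify a sequence with its generating function in $z$. Let $\partial$ be multiplication by $1-z$, that is, $(\partial\rho)(t)=\rho(t)-\rho(t-1)$. For a unit filter $w$ and a sequence $a$, define
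$$f_{w,a}(x)=\sum_pa_p\,\phi(\langle w,x_p\rangle).$$
Let $J=4N^2$, $S=36NJ^2$ and $r_0=SJ=\Theta(N^7)$. The filters below have length $r_0$. Positions range over $\mathbb Z$, or over the cycle of length $n=8r_0$.

### C.1 Smooth and nearly orthogonal filters

**Claim C.1.** For large $N$, there is a set $\mathcal W$ of $2^N$ unit filters with the following property. For distinct $w,w'\in\mathcal W$, the sequence $\rho(t)=\sum_iw_iw'_{i-t}$ satisfies
$$\|\partial^l\rho\|_\infty\le\tfrac13(2N)^{-l},\qquad 0\le l\le2N.$$

*Proof.* Draw $2^N$ independent uniform sign sequences of length $S$. For two of them, $u$ and $u'$, each coefficient of $u(z)u'(1/z)$ is a sum of at most $S$ independent signs. By Hoeffding's inequality, its absolute value exceeds $S/(3J)$ with probability at most $2e^{-2N}$. There are at most $4^NS$ such coefficients in total. So for large $N$, some choice of sequences keeps all of them at most $S/(3J)$.

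Let $X(z)=(1+z+\dots+z^{4N-1})/(4N)$. The polynomial $X^N$ has at most $J$ coefficients and they sum to one, so $\|X^N\|^2\ge1/J$. For each sequence $u$, define the filter
$$w(z)=\frac{X(z)^N\,u(z^J)}{\sqrt S\,\|X^N\|}.$$
It consists of $S$ disjoint blocks and has unit norm. We have
$$\rho(z)=X(z)^NX(1/z)^N\cdot\frac{u(z^J)\,u'(z^{-J})}{S\,\|X^N\|^2}.$$
The coefficients of the fraction are at most $1/3$ in absolute value. Each of the $2N$ factors $X(z^{\pm1})$ has $\ell_1$ norm one, and $(1-z)X(z^{\pm1})$ has $\ell_1$ norm $1/(2N)$. Assigning the $l$ differences to distinct factors proves the claim. ∎

The supports of these sequences are shorter than $n$, so the same bounds hold on the cycle.

**Claim C.2.** Let $a'=2^{-N}\partial^Na^\circ$ with $\|a^\circ\|_1=\Lambda$. Then every $\psi$ with $\|\psi\|_{L^2}\le1$ satisfies
$$\sum_{w\in\mathcal W}\big(\mathbb E[f_{w,a'}\psi]\big)^2\le2\Lambda^2 .$$

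*Proof.* Fix distinct $w,w'\in\mathcal W$, and let $\rho^m$ be the pointwise power of $\rho$. The discrete product rule is
$$\partial(fg)(t)=(\partial f)(t)\,g(t)+f(t-1)\,(\partial g)(t).$$
Applying it repeatedly writes $\partial^{2N}(\rho^m)$ as a sum of $m^{2N}$ products. Each product has $m$ factors, which are shifted differences of $\rho$ of total order $2N$. Hence
$$\|\partial^{2N}(\rho^m)\|_\infty\le3^{-m}\Big(\frac m{2N}\Big)^{2N}\le3^{-m}e^{m-2N}\le e^{-2N},$$
where the first step uses Claim C.1 and the second step uses $s\le e^{s-1}$.

Let $\Gamma=\sum_mc_m\rho^m$, with $c_m$ from Fact 2.3. Then $\|\partial^{2N}\Gamma\|_\infty\le e^{-2N}$, and
$$|\mathbb E[f_{w,a'}f_{w',a'}]|=\Big|\sum_{p,p'}a'_pa'_{p'}\Gamma(p'-p)\Big|\le4^{-N}\Lambda^2\|\partial^{2N}\Gamma\|_\infty\le2^{-N}\Lambda^2,$$
where the second step sums by parts $N$ times in each of $p$ and $p'$.

Also, $\|f_{w,a'}\|_{L^2}\le\|a'\|_1\le\Lambda$. So the Gram matrix of these $2^N$ functions has absolute row sums at most $2\Lambda^2$. Its spectral norm is therefore at most $2\Lambda^2$, which is the claim. ∎

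### C.2 Lower bound on the norm

**Claim C.3.** For large $N$, every unit filter $w$ of length $r_0$ and every finitely supported $a$ satisfy $\|f_{w,a}\|_{L^2}\ge r_0^{-4}\|a\|$.

*Proof.* Let $U$ be a nonzero shift of $\mathbb Z$, multiplied by either sign. The vectors $w$ and $U^{r_0}w$ have disjoint supports, so
$$\sqrt2=\|w-U^{r_0}w\|\le r_0\|w-Uw\|.$$
Thus distinct shifts of $w$ have inner product at most $1-r_0^{-2}$ in absolute value. The same holds on the cycle, since $n\ge2r_0$.

Let $R$ be the Gram matrix of the shifts, and let $m=r_0^3$, which is even. Each row of the entrywise power $R^{\circ m}$ has at most $2r_0$ nonzero off-diagonal entries, each at most $e^{-r_0}$. Hence $R^{\circ m}\succeq I/2$. All entrywise powers of $R$ are positive semidefinite, so Fact 2.3 gives
$$\|f_{w,a}\|_{L^2}^2=\sum_ic_i\,a^\top R^{\circ i}a\ge\tfrac12c_m\|a\|^2\ge r_0^{-8}\|a\|^2 .\qquad∎$$

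### C.3 Proof of Theorem 5.1

In each case the target is $f_{w,a}$, with $w$ uniform in $\mathcal W$. We specify $a$, together with a sequence $a^\circ$ for Claim C.2.

**(a)** Let $a^\circ$ be the indicator of position $0$, and let $a=a'$. Thus $a_p=(-1)^p\binom Np2^{-N}$. We have $\Lambda=1$ and $\|a\|\ge(N+1)^{-1/2}$.

**(b)** Use filters of length $2r_0+1$. The first is $w$ followed by zeros. The second is $w$ preceded by $r_0+1$ zeros. They have disjoint supports, so they are orthonormal. Since $r_0+1$ is odd, the pooled net at stride two is $f_{w,a}$ with $a_p=(-1)^p$ on the cycle. This sequence is fixed by $\partial/2$. So we take $a^\circ=a'=a$, with $\Lambda=n$.

**(c)** Use the same two filters at positions $0,2,\dots,2P-2$. The net is $f_{w,a}$, where $a$ has $2P$ entries equal to $\pm1$, is supported in $[0,2P+r_0]$, and equals $(-1)^p$ on $[r_0,2P-1]$. Take $a^\circ=a$, so that $\Lambda=2P$. Then $a'=a$ on $[r_0+N,2P-1]$ and $\|a'\|_\infty\le1$. Hence $\|a-a'\|_1=O(r_0)$.

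In all three cases, for a large enough constant $C$ and large $N$, we have $\Lambda\le2\cdot2^{N/8}$ and $t<1/2$. Moreover, Claim C.3 gives
$$t\,\|f_{w,a}\|_{L^2}\ge\|a-a'\|_1+2^{-N/4}.\tag{5}$$

Say that $\psi$ *detects* $w$ if $|\mathbb E[f_{w,a}\psi]|>t\|f_{w,a}\|_{L^2}$. Since $\|f_{w,a}-f_{w,a'}\|_{L^2}\le\|a-a'\|_1$, inequality (5) then implies $|\mathbb E[f_{w,a'}\psi]|>2^{-N/4}$. By Claim C.2, a function $\psi$ with $\|\psi\|_{L^2}\le1$ detects at most
$$2\Lambda^22^{N/2}\le8\cdot2^{3N/4}$$
filters.

Let the oracle answer $0$ whenever the query does not detect the target. Fix the randomness of the algorithm, and consider its queries and its output $\hat f$ when all answers are $0$. If $\hat f$ succeeds for $w$, then its angle with $f_{w,a}$ is at most $30^\circ$, so $\hat f/\|\hat f\|_{L^2}$ detects $w$.

The algorithm can therefore succeed only if $w$ is detected by one of at most $2^{N/8}+1$ fixed functions. This has probability at most
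$$8\,(2^{N/8}+1)\,2^{-N/4}=o(1).\qquad∎$$
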